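# The largest uniform improvement on sample proportions in estimating the Pearson-type symmetry index of a contingency table

Claude

*Autonomous unpublished manuscript*

## Abstract

An index of departure from a contingency table model is usually estimated by substituting the sample proportions. Momozaki et al. (2021) showed that Dirichlet smoothing, with a parameter depending on the true table, can reduce the mean squared error (MSE) by order $n^{-2}$. We ask how much an arbitrary estimator can gain if its MSE is nowhere more than $1+\varepsilon$ times that of the plug-in estimator. Consider the Pearson-type symmetry index of a fixed $r\times r$ table, and let $d=r(r-1)/2$ and $0\le\varepsilon\le 1/n$. Average the gain over a compact set, with nonempty interior, of positive tables in which no two opposite cells are equal. We show that the largest possible gain has exact order $n^{-2-d/4}+\varepsilon/n$. Thus the plug-in estimator is inadmissible for all large $n$, but the best uniform improvement is of order $n^{-2-d/4}$. For the binomial variance the order is $n^{-9/4}$. For Cramér's coefficient we prove the corresponding upper bound on the gain over an open set of tables.

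## 1 Introduction

When independence or symmetry fails in a contingency table, the size of the failure is described by an index. Examples are Cramér's coefficient, generalized by Tomizawa et al. (2004), and the symmetry index of Tomizawa et al. (1998). An index $f(\boldsymbol p)$ is ordinarily estimated by $f(\hat{\boldsymbol p})$, where $\hat{\boldsymbol p}$ is the vector of sample proportions from $n$ observations.

This estimator has a bias of order $1/n$, for which Tomizawa et al. (2007) proposed a correction. Momozaki et al. (2021) instead substituted the posterior mean under a Dirichlet prior with parameter $\alpha$. They showed that this changes the MSE by $n^{-2}(A_1\alpha^2-2A_2\alpha)+o(n^{-2})$, where $A_1$ and $A_2$ depend on $\boldsymbol p$. The best $\alpha$ therefore gains $n^{-2}A_2^2/A_1$. They estimated this $\alpha$ from the data, and in their simulations the resulting estimator was often better and never much worse than $f(\hat{\boldsymbol p})$.

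We study how far such a comparison can be improved. Call an estimator *$\varepsilon$-safe* if its MSE is at most $1+\varepsilon$ times that of $f(\hat{\boldsymbol p})$ at every positive table. The table size is fixed throughout, and $d$ denotes the degrees of freedom of the model.

For Pearson-type indexes, we show that an $\varepsilon$-safe estimator gains $O(n^{-2-d/4}+\varepsilon/n)$ on average over a compact set of *regular* tables, defined in Section 2. For the symmetry index almost every table is regular, and we construct estimators attaining this order for all $0\le\varepsilon\le1/n$. In the $4\times4$ symmetry problem of Momozaki et al. (2021), the best $0$-safe gain is therefore of order $n^{-7/2}$. In their $4\times5$ problem for Cramér's coefficient, it is $O(n^{-5})$ on compact sets of regular tables.

The closest earlier result is due to Brown et al. (1992). They proved that the maximum likelihood estimator of the binomial variance is admissible for $n\le5$ and inadmissible for $n\ge6$. This is the symmetry problem with one pair of cells. We extend the inadmissibility, for large $n$, to square tables of every size. To our knowledge, the order of the possible improvement was not known even for one pair.

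Ghosh and Sinha (1981) characterized second-order admissibility with one parameter, and DasGupta and Ghosh (1983) studied several parameters. That theory neglects terms of order $o(n^{-2})$, so it does not detect the uniform improvement found here. Our lower bound uses their weight function, in the spirit of Blyth (1951), and corrects it to arbitrarily high order. First-order equations for priors along the gradient of the estimand also appear in Hirose and Mano (2020).

Section 2 proves the lower bound for the MSE, and Section 3 applies it to the two indexes. Section 4 constructs the estimators that attain it. Section 5 concludes.

## 2 Lower Bound for the MSE

In this section the cells carry a single subscript $i$. The counts are multinomial with size $n$ and probabilities $\boldsymbol p$. The index $f$ takes values in $[0,1]$, with an arbitrary value where its formula is undefined, and is smooth ($C^\infty$) at positive tables. We extend $f$ to be homogeneous of degree zero and write $f_i=\partial f/\partial p_i$. Put

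$$\hat f=f(\hat{\boldsymbol p}),\qquad R(\boldsymbol p)=\mathrm{MSE}[\hat f],\qquad G_T(\boldsymbol p)=R(\boldsymbol p)-\mathrm{MSE}[T].$$

The letters $C$ and $\kappa$ denote positive constants that may change from line to line.

The model $\mathcal M$ is a submanifold of codimension $d$ in the set of positive tables. Near $\mathcal M$, write $\boldsymbol p=\boldsymbol\xi+\boldsymbol z$, where $\boldsymbol\xi\in\mathcal M$ and $\boldsymbol z$ is orthogonal to $\mathcal M$ in the Fisher inner product $\sum z_iz_i'/\xi_i$. We say that $f$ is of *Pearson type* if

$$f(\boldsymbol p)=\tfrac12a(\boldsymbol\xi)\sum_i z_i^2/\xi_i+O(|\boldsymbol z|^3)\tag{1}$$

for a smooth function $a>0$ on the positive tables. Consider the gradient flow

$$dp_i/dt=p_if_i(\boldsymbol p)/a(\boldsymbol p).\tag{2}$$

A positive table is *regular* if the solution through it has the following two properties.

1. As $t\to-\infty$, it converges to a point of $\mathcal M$.
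2. As $t\to\infty$, it converges to a table $\boldsymbol p^\infty$ with a nonempty set $I$ of zero cells. Near $\boldsymbol p^\infty$, the functions $f$ and $a>0$ are smooth, $f$ is constant on the face $\{p_i=0,\ i\in I\}$, and $f_i<0$ for $i\in I$.

**Theorem 1.** *Let $f$ be of Pearson type and let $K$ be a compact set of regular tables. There is a constant $C$ such that, for all $n$, all $0\le\varepsilon\le1$ and every $\varepsilon$-safe estimator $T$,*

$$\int_K\Big\{\max(G_T,0)+\mathbb E[(T-\hat f)^2]\Big\}\,d\boldsymbol p\le C\big(n^{-2-d/4}+\varepsilon/n\big).$$

We first introduce coordinates along the flow. Fix a regular table $\boldsymbol p_0$, and let $Y$ be a small closed disc around it in the level set of $f$. Give coordinates $(t,y)\in\mathbb R\times Y$ to the table reached from $y$ at time $t$, and call the set of these tables the *tube*. A function on the tube is *tame* if it and each of its derivatives in $(t,y)$ are bounded for $t\le0$, and are $O(e^{\nu t})$ for $t\ge0$ for every $\nu>0$.

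Write $p_i=e^{\eta_i}/\sum_je^{\eta_j}$ and $Z_i=\partial/\partial\eta_i$. Then $Z_ip_j=\Sigma_{ij}$, where $\Sigma=\mathrm{diag}(\boldsymbol p)-\boldsymbol p\boldsymbol p^\top$. Define

$$B=\tfrac12\sum_{i,j}f_{ij}\Sigma_{ij}=\tfrac12\sum_ip_if_{ii},\qquad \pi(t,y)=\exp\int_0^t (B/a)(t',y)\,dt'.$$

**Lemma 1.** *If $Y$ is small enough, every table in the tube is regular, and the following hold.*

*(a) The functions $f$ and $1/a$ are smooth near the closure of the tube, and every function smooth there is tame.*

*(b) Each $Z_i$ is $1+e^{-t}$ times a combination of $\partial_t$ and $\partial_y$ with tame coefficients.*

*(c) $\pi\asymp\min(1,e^{td/2})$, and the first derivatives of $\log\pi$ are tame.*

*(d) $R\le C(e^{2t}/n+n^{-2})$ for $t\le0$, and $R\le C(e^{-\kappa t}/n+e^{-\kappa n})$ for $t\ge0$.*

*Proof of Lemma 1.* Only the two ends of the tube need an argument.

*The end $t\to-\infty$.* By (1), the vector field (2) is $\boldsymbol z\cdot\partial_{\boldsymbol z}+O(|\boldsymbol z|^2)$. In polar coordinates $\boldsymbol z=\rho\vartheta$ it becomes $\rho(\partial_\rho+X)$, where $X$ is smooth and tangent to $\{\rho=0\}$. With $\rho$ as the independent variable, $(\boldsymbol\xi,\vartheta)$ therefore solves an equation that is smooth up to $\rho=0$. Moreover $t-\log\rho$ is smooth in $(\rho,y)$.

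Hence $(e^t,y)$ are smooth coordinates up to $\rho=0$, and $\rho\asymp e^t$. This gives (a). It also gives (b), since $\rho Z_i$ is smooth and tangent to $\{\rho=0\}$. By (1), $B/a=d/2$ on $\mathcal M$, so $B/a-d/2$ is $e^t$ times a smooth function of $(e^t,y)$. This gives (c). Part (d) follows from

$$|\hat f-f|\le C(\rho|\hat{\boldsymbol p}-\boldsymbol p|+|\hat{\boldsymbol p}-\boldsymbol p|^2).$$

*The end $t\to\infty$.* Put $\tau=\sum_{i\in I}p_i$. Near $\boldsymbol p^\infty$, both $f_i$ and $f_{ii}$ are $O(\tau)$ for $i\notin I$. Thus $d\tau/dt\le-\kappa\tau$, $|d\boldsymbol p/dt|\le C\tau$ and $B=O(\tau)$. All solutions from $Y$ therefore converge to points of the face near $\boldsymbol p^\infty$, with $\tau\le Ce^{-\kappa t}$ and $\pi\asymp1$.

The flow can be written $d\eta_i/dt=f_i/a$. Its Jacobian matrix has bounded entries $Z_j(f_i/a)$, which are $O(\tau)$ unless $i\in I$ and $j\notin I$. After rescaling the coordinates in $I$, its norm is eventually below any given $\nu>0$. The variational equations then show, by induction on the order, that all derivatives of $\boldsymbol\eta(t,y)$ are $O(e^{\nu t})$ for every $\nu>0$. This gives (a) and (c).

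The trace of the Jacobian matrix is $O(\tau)$. By Liouville's formula, the Jacobian determinant of $(t,y)\mapsto\boldsymbol\eta$, with $\boldsymbol\eta$ taken modulo constant vectors, is bounded away from zero. This gives (b).

Finally, near $\boldsymbol p^\infty$ we have $f=f(\boldsymbol p^\infty)+\sum_{i\in I}p_iF_i$ with smooth $F_i$. Outside an event of probability $Ce^{-\kappa n}$, it follows that $|\hat f-f|\le C\sum_{i\in I}|\hat p_i-p_i|+C\tau|\hat{\boldsymbol p}-\boldsymbol p|$. This gives (d). ∎

*Proof of Theorem 1.* By compactness it suffices to treat a neighborhood of $\boldsymbol p_0$, and we may assume that $n$ is large. Put $D=T-\hat f$, $\psi=\mathbb E[D]$ and

$$\ell=\varepsilon R-2\,\mathbb E[(\hat f-f)D]=(G_T+\varepsilon R)+\mathbb E[D^2].$$

Since $T$ is $\varepsilon$-safe,

$$\psi^2\le\mathbb E[D^2]\le9R,\qquad \max(G_T,0)+\mathbb E[D^2]\le\ell\le7R.\tag{3}$$

*Step 1: an expansion valid for every estimator.* For a multi-index $\beta$, let $\psi_\beta=\mathbb E[(\hat{\boldsymbol p}-\boldsymbol p)^\beta D]$. Differentiating the likelihood gives

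$$\psi_{\beta+1_i}=n^{-1}\Big(Z_i\psi_\beta+\sum_j\beta_j\Sigma_{ij}\psi_{\beta-1_j}\Big).$$

Thus $\psi_\beta$ is a sum, over $|\beta|/2\le j\le|\beta|$, of $n^{-j}$ times an operator of order at most $j$ in the $Z_i$ applied to $\psi$.

Expand $f$ to degree $2J+1$, where $J=d+4$. The remainder is $O(|\hat{\boldsymbol p}-\boldsymbol p|^{2J+2})$ uniformly on the tube. By the Cauchy–Schwarz inequality and (3),

$$\mathbb E[(\hat f-f)D]=\sum_{j=1}^{2J+1}n^{-j}L_j\psi+O(n^{-J-1}).$$

Here $L_j$ has order at most $j$ in the $Z_i$, its coefficients are smooth near the closure of the tube, and $L_1=\sum f_iZ_i+B=a\partial_t+B$. Consequently

$$\frac{n\pi}{a}\,\mathbb E[(\hat f-f)D]=\mathcal L(\pi\psi)+O(n^{-J}),\qquad \mathcal L=\partial_t+\sum_{j=1}^{2J}n^{-j}M_j,\tag{4}$$

where $M_j=\pi a^{-1}L_{j+1}\pi^{-1}$ has order at most $j+1\le2j$.

Let $\omega(t)=e^{-2t}$ for $t\le0$ and $\omega(t)=e^{\nu t}$ for $t\ge0$, where $\nu\in(0,1]$ is chosen below. By Lemma 1, the coefficients of $M_j$ in the coordinates $(t,y)$, and all their derivatives, are $O(\omega^j)$.

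*Step 2: an almost positive solution of the adjoint equation.* Adjoints are taken with respect to $dt\,dy$. Let $0\le\chi\le1$ be smooth, supported in the interior of $Y$, and equal to one near $\boldsymbol p_0$. Define

$$h_0=\chi^{2J},\qquad h_j=\int_0^t\sum_{i=1}^jM_i^*h_{j-i}\,dt',\qquad h=\sum_{j=0}^{J-1}n^{-j}h_j.$$

By induction, $h_j=\chi^{2J-2j}\tilde h_j$, where $\tilde h_j$ and all its derivatives are $O(\omega^j)$. Put $s=\omega/n$. In $\mathcal L^*h$ the powers $n^{-j}$ with $j<J$ cancel. On $\{s\le e^2\}$ we therefore have

$$\mathcal L^*h=O(s^J),\qquad h\ge\chi^{2J}-C\sum_{j=1}^{J-1}\chi^{2J-2j}s^j\ge\tfrac12\chi^{2J}-Cs^J,\tag{5}$$

where the last step is Young's inequality. On the same set, $h$ and its derivatives are bounded.

*Step 3: integration.* Let $t_-=-\frac12\log n$ and $t_+=(2\nu)^{-1}\log n$. Take a cutoff $0\le\zeta(t)\le1$, with derivatives bounded independently of $n$, that equals one on $[t_-,t_+]$ and vanishes outside $[t_--1,t_++1]$. On the latter interval $s\le e^2$, and $s\ge1$ for $t\le t_-$. Hence

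$$|\mathcal L^*(\zeta h)|\le C\big(s^J+\mathbf 1\{t\ge t_+\}\big).$$

Multiply (4) by $\zeta h$ and integrate by parts over $[t_--1,t_++1]\times Y$. On this domain $\int\pi R\le C/n$. Using (3) and (5), we obtain

$$\int\zeta\chi^{2J}\pi\ell\le C\int\pi s^J\Big(R+\frac{\sqrt R}{n}\Big)+\frac Cn\int_{t\ge t_+}\sqrt R+Cn^{-J}+\frac{C\varepsilon}{n}.\tag{6}$$

For $t\le0$, Lemma 1 gives $\pi\asymp(ns)^{-d/4}$ and $R+\sqrt R/n\le C/(n^2s)$. This part of the first integral on the right is at most

$$Cn^{-2-d/4}\int_{t_--1}^0s^{J-1-d/4}\,dt\le Cn^{-2-d/4}.$$

The part with $t\ge0$ is $O(n^{-J/2})$. For $t\ge t_+$ we have $R\le Cn^{-\kappa/(2\nu)}$, so the second term is $O(n^{-2-d/4})$ if $\nu$ is small. Since $\zeta\chi^{2J}\pi$ is bounded below near $\boldsymbol p_0$, the theorem follows from (3) and (6). ∎

*Remark.* Where $A_1A_2\ne0$, the estimator of Momozaki et al. (2021) satisfies $n|T-\hat f|\to|A_2|/\sqrt{A_1}$ in probability. Suppose this holds on a set of regular tables of positive measure. Then Theorem 1 and Fatou's lemma show that, for large $n$, its MSE exceeds $(1+\kappa/n)R$ at some table.

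## 3 Application to Indexes

We consider the two indexes used in the experiments of Momozaki et al. (2021), both with power parameter $\lambda=1$.

### 3.1 Index in Two-Way Contingency Tables

Let $2\le r\le c$ and $L_{ij}=p_{ij}/(p_{i\cdot}p_{\cdot j})$. Cramér's coefficient, in its squared form, is

$$V=\frac1{r-1}\sum_{i,j}p_{i\cdot}p_{\cdot j}(L_{ij}-1)^2.$$

Condition (1) holds with $\xi_{ij}=p_{i\cdot}p_{\cdot j}$, $a=2/(r-1)$ and $d=(r-1)(c-1)$. Also

$$(r-1)\frac{\partial V}{\partial p_{ij}}=2L_{ij}-\sum_lp_{\cdot l}L_{il}^2-\sum_kp_{k\cdot}L_{kj}^2.$$

Let $\boldsymbol p^\infty$ have all row sums equal to $1/r$ and exactly one positive cell in each column. Let $\boldsymbol\xi$ be the product of its margins. On the segment $(1-s)\boldsymbol\xi+s\boldsymbol p^\infty$, both sums above equal $1+(r-1)s^2$, and (2) reduces to

$$ds/dt=s(1-s)\{1+(r-1)s\}.$$

We have $V=1$ on the face of $\boldsymbol p^\infty$, and $\partial V/\partial p_{ij}=-2r/(r-1)$ at its zero cells. The tables with $0<s<1$ are therefore regular. By Lemma 1, so are all tables in an open set containing them, and Theorem 1 applies there.

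### 3.2 Index in Square Contingency Tables

Let $e=(i,j)$, $i<j$, run over the $d=r(r-1)/2$ pairs of opposite cells. Put

$$\delta=\sum_{i\ne j}p_{ij},\quad w_e=\frac{p_{ij}+p_{ji}}\delta,\quad s_e=\frac{p_{ij}-p_{ji}}{p_{ij}+p_{ji}},\quad u_e=s_e^2,\quad v_e=1-u_e.$$

The symmetry index is $\Phi=\sum_ew_eu_e$. Condition (1) holds with $\xi_{ij}=(p_{ij}+p_{ji})/2$ and $a=2/\delta$.

The derivatives of $\Phi$ in the two cells of $e$ are $(\pm2s_e-u_e-\Phi)/\delta$. Hence (2) fixes the diagonal cells, and

$$ds_e/dt=s_e(1-s_e^2),\qquad dw_e/dt=\tfrac12w_e(u_e-\Phi).$$

If no $s_e$ vanishes, all $u_e$ converge exponentially to $0$ as $t\to-\infty$ and to $1$ as $t\to\infty$. Each $w_e$ then has positive limits. On the limiting face $\Phi=1$, and the derivative in each zero cell is $-4/\delta$. Thus every positive table with $p_{ij}\ne p_{ji}$ for all $i<j$ is regular.

## 4 Estimators that Attain the Bound

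We continue with the symmetry index. Write $m_e=n_{ij}+n_{ji}$, $N=\sum_em_e$ and $\hat u_e=(n_{ij}-n_{ji})^2/m_e^2$. For $N\ge1$, the plug-in estimator is $\hat\Phi=N^{-1}\sum_em_e\hat u_e$, with empty pairs omitted.

**Theorem 2.** *For each $r\ge2$ there are constants $\kappa>0$ and $m^*$, and an estimator $T$ with values in $[0,1]$, such that for all $n$ and all positive tables,*

$$G_T(\boldsymbol p)\ge\kappa\,n^{-2-d/4}\Pr\big(\min_em_e\ge m^*\big)\prod_ev_e.$$

*In particular, $\hat\Phi$ is inadmissible for all large $n$.*

The correction to $\hat\Phi$ will be a product over pairs, so we first treat one pair. Let $x\sim\mathrm{Bin}(m,\theta)$, $v=4\theta(1-\theta)$, $u=1-v$ and $\hat u=(2x/m-1)^2$. In falling factorial notation,

$$U_{m,k}=4^k(x)_k(m-x)_k/(m)_{2k}$$

is unbiased for $v^k$ when $k\le m/2$. The inequality $4(x-j)(m-x-j)\le(m-2j)^2$ gives

$$0\le U_{m,k}\le\exp\{k/(m-2k+1)\}.\tag{7}$$

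For a polynomial $\psi(v)$ of degree at most $m/2$, let $\hat\psi$ be its unbiased estimator, and put $\mathcal A_m\psi=\mathbb E[m(u-\hat u)\hat\psi]$. When the law of $x$ is weighted by $U_{m,k}/v^k$, the variable $x-k$ is $\mathrm{Bin}(m-2k,\theta)$. Therefore

$$\mathcal A_mv^k=v^k\{4k(1-k/m)u-(1-2k/m)v\}.\tag{8}$$

For a sequence of such polynomials $\psi_m$ and a number $\phi\in[0,1]$, define

$$g_m=\mathcal A_m\psi_m+(\phi-u)\,m(\psi_m-\psi_{m-1}),\qquad g_0=0.$$

Finally, put $H_m=\sum_{k=1}^mk^{-3/4}v^k$ and $S_m=m^{-1/4}\sum_{k=1}^mk^{-1/2}v^k$, so that $S_m\le H_m$.

**Lemma 2.** *There are an integer $m_1$ and polynomials $\psi_m$ of degree at most $m/2$ with the following properties, uniformly in $v\in(0,1]$ and $\phi\in[0,1]$.*

*(a) For all $m$, $0\le\psi_m\le CH_m$ and $\mathbb E[\hat\psi_m^2]\le Cm^{1/4}\psi_m$.*

*(b) For $m>m_1$,*

$$\psi_m\ge\kappa H_m,\qquad|\psi_m-\psi_{m-1}|\le C\psi_m/m,\qquad g_m\ge\kappa\big(v+m^{-1/4}\mathbb E[\hat\psi_m^2]\big).$$

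*(c) $\sum_{m=1}^{m_1}q_mg_m/m\ge0$ for all positive numbers $q_m$ satisfying*

$$q_m^2\le\frac{m+1}{m-1}\,q_{m-1}q_{m+1}\qquad(2\le m<m_1).\tag{9}$$

*Proof of Lemma 2.* We taper the series $u^{-1/4}-1=\sum_{k\ge1}\gamma_kv^k$. Its coefficients satisfy $\gamma_k\le\gamma_1=1/4$, $4k\gamma_k=(4k-3)\gamma_{k-1}$ and $\gamma_k\sim k^{-3/4}/\Gamma(1/4)$.

*Step 1: the taper.* We construct a function $b$, smooth on $(0,\infty)$, that equals $1+t^{1/4}$ near zero and vanishes beyond some $t_1<1/2$. We require that, for all $z\ge0$ and $\phi\in\{0,1\}$,

$$\int_0^1t^{-3/4}b\,e^{-tz}dt>0,\qquad\int_0^1t^{1/4}\{(4-4t-\phi)b'-3b\}e^{-tz}dt>0.\tag{10}$$

Let $P(z)=28-z+z^2$. Put $b_1=t^{3/4}P(\partial_t)\chi$, where $\chi\ge0$ is a nonzero smooth function supported in a short interval just below $1/2$. For $b_1$, integration by parts turns the two integrals into

$$\int\chi(t)P(z)e^{-tz}dt\qquad\text{and}\qquad\int\chi(t)\,\mathcal D_\phi\{P(z)e^{-tz}\}\,dt,$$

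where $\mathcal D_\phi=-4z\partial_z^2-(2+4z-\phi z)\partial_z-1+\phi/4$.

The function $e^{tz}\mathcal D_\phi\{Pe^{-tz}\}$ is a cubic in $z$. At $t=1/2$ it equals

$$2+16z-z^2+z^3\quad(\phi=0),\qquad9+\tfrac34z+\tfrac74z^2+\tfrac12z^3\quad(\phi=1).$$

Both cubics are positive on $[0,\infty)$ and remain so for $t$ near $1/2$. Since $P>0$ as well, $b_1$ satisfies (10).

Now let $b_0\ge0$ be smooth on $(0,\infty)$, equal to $1+t^{1/4}$ near zero, and zero beyond $1/4$. Its first integral is positive. Its second is bounded, and is positive for large $z$ because the factor multiplying $e^{-tz}$ is asymptotic to $(1-\phi/4)t^{-1/2}$ at zero. We take $b$ to be $b_0$ plus a sufficiently large multiple of $b_1$.

*Step 2: large $m$.* Put $\varphi_m=\sum_{k\ge1}\gamma_kb(k/m)v^k$ and $\Delta_m=m(\varphi_m-\varphi_{m-1})$. We claim that, for large $m$,

$$\varphi_m\ge\kappa H_m,\qquad\mathcal A_m\varphi_m+\phi\Delta_m\ge v+\kappa S_m.\tag{11}$$

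By linearity it suffices to take $\phi\in\{0,1\}$. Let $\tilde b(t)=(1-t)b(t)$. By (8), the coefficient of $v^k$ in $\mathcal A_m\varphi_m+\phi\Delta_m-v$ is $\gamma_k$ times

$$4k\Big\{\tilde b\Big(\frac km\Big)-\tilde b\Big(\frac{k-1}m\Big)\Big\}+\frac{4k(k-1)}{(4k-3)m}\,b\Big(\frac{k-1}m\Big)+\phi m\Big\{b\Big(\frac km\Big)-b\Big(\frac k{m-1}\Big)\Big\}.$$

With $t=k/m$, this expression is $O(t^{1/4})$. It is at least $t^{1/4}/2$ for small $t$, since $\tilde b'$ and $b'$ are both asymptotic to $t^{-3/4}/4$. For $t$ bounded away from zero it converges uniformly to $t\{(4-4t-\phi)b'-3b\}$.

To prove (11), take any sequence with $m\to\infty$ and $-m\log v\to z\in[0,\infty]$. If $z$ is finite, the sums divided by $m^{1/4}$ converge to integrals, and (10) applies. If $z=\infty$, the terms with $k/m$ above any fixed positive number form a vanishing fraction of $H_m$ and of $S_m$. The lower bounds on the coefficients for small $t$ then apply. This proves (11).

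We also have $\varphi_m\le CH_m$, $|\Delta_m|\le CS_m$ and $\varphi_m\le\frac14\sum_{k=1}^mv^k+CS_m$. Since $uS_m\le m^{-1/4}v$, it follows that

$$u|\Delta_m|+2u\varphi_{m-1}\le2v/3\tag{12}$$

for large $m$. By (7),

$$\mathbb E[\hat\varphi_m^2]\le C\sum_{k=1}^mk^{-3/4}v^k\sum_{j=1}^kj^{-3/4}\le Cm^{1/4}S_m.\tag{13}$$

Fix $m_0\ge4$ such that (11) and (12) hold for $m\ge m_0$.

*Step 3: small $m$.* For an odd integer $m_1=2k_1+1>m_0+1$, let $\ell_m=\min(m,m_1)^2$. We take $\psi_m$ to be the sum of two sequences, and use the linearity of $g_m$.

The first sequence is $\ell_m\varphi_m\mathbf 1\{m\ge m_0\}$. Since $0\le m(\ell_m-\ell_{m-1})\le2\ell_m$, inequalities (11) and (12) show that its $g_m$ satisfies

$$g_m\ge\ell_m(v/3+\kappa S_m)\quad(m>m_0),\qquad g_{m_0}/m_0\ge-C_0(1-\phi)uv.\tag{14}$$

Here $\kappa$ and $C_0$ do not depend on $m_1$.

The second sequence equals $\mu kv^k$ at $m=2k$ for $1\le k\le k_1$, and is zero otherwise. By (8), its contribution to the sum in (c) is

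$$\mu\sum_{k=1}^{k_1}k\big\{\phi v^kq_{2k}-\phi v^{k+1}q_{2k+1}+(1-\phi)uv^kq_{2k+1}\big\}.$$

For $k<k_1$, condition (9) gives

$$kv^{k+1}q_{2k+1}\le\tfrac12\{kv^kq_{2k}+(k+1)v^{k+1}q_{2k+2}\}.$$

The contribution is therefore at least

$$\mu(1-\phi)uv\,q_3-\mu k_1v^{k_1+1}q_{m_1}.\tag{15}$$

Two negative terms remain. The first is $-C_0(1-\phi)uv\,q_{m_0}$. If $q_{m_0+1}\ge3C_0q_{m_0}$, it is covered by the term $m=m_0+1$ of (14). Otherwise, (9) gives $q_m/q_{m-1}\le3q_{m+1}/q_m$, and hence $q_{m_0}\le C_1q_3$ with $C_1$ independent of $m_1$. The choice $\mu=C_0C_1$ then covers it by the first term of (15).

The second negative term is the last term of (15). It is covered by the term $m=m_1$ of (14) once $k_1$ is large, because $m_1S_{m_1}\ge k_1^{5/4}v^{k_1}$. This proves (c). With $m_1$ now fixed, (a) and (b) follow from Step 2 and (14). ∎

*Proof of Theorem 2.* Let $\hat\Psi=\prod_e\hat\psi_{m_e}$, where each factor is computed from its own pair. For a large constant $N_0$ and a small constant $c_0>0$, define

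$$T=\hat\Phi+c_0N^{-1-d/4}\hat\Psi\quad\text{if }N\ge N_0,\qquad T=\hat\Phi\quad\text{otherwise}.\tag{16}$$

Truncating $T$ to $[0,1]$ can only reduce its error, so it suffices to analyze (16). We condition on $N\ge N_0$ and write $\mathbb E_N$. Then $\boldsymbol m=(m_e)$ is multinomial with probabilities $w_e$, and given $\boldsymbol m$ the pairs are independent binomials.

Put $\Psi(\boldsymbol m)=\prod_e\psi_{m_e}(v_e)$, and let $\Psi_{-e}$ be this product without the factor $e$. We have

$$N(\Phi-\hat\Phi)=\sum_em_e(u_e-\hat u_e)+\sum_em_e(\Phi-u_e)$$

and

$$\sum_e(\Phi-u_e)\,\mathbb E_N[m_e\Psi(\boldsymbol m-\boldsymbol 1_e)]=N\,\mathbb E_{N-1}[\Psi]\sum_ew_e(\Phi-u_e)=0.$$

Together these give the exact identity

$$\mathbb E_N[N(\Phi-\hat\Phi)\hat\Psi]=\sum_e\mathbb E_N[g_{m_e}\Psi_{-e}],\tag{17}$$

where $g_{m_e}$ is evaluated at $v=v_e$ and $\phi=\Phi$.

We show that the terms with $m_e\le m_1$ have a nonnegative sum. There are no such terms when $d=1$. For $d\ge2$ and fixed $e$, their sum is $\sum_{m=1}^{m_1}q_mg_m/m$, where

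$$q_m=m\binom Nmw_e^m(1-w_e)^{N-m}W(N-m),$$

and $W(M)$ is the mean of $\Psi_{-e}$ when the other pairs contain $M$ observations. Suppose that $W(M+1)/W(M)\to1$ uniformly in $\boldsymbol p$. Then $q_m^2/(q_{m-1}q_{m+1})\to m/(m-1)$ uniformly as $N\to\infty$. Thus (9) holds if $N_0$ is large, and Lemma 2(c) applies.

To prove the limit for $W$, let $j$ run over the other pairs, with renormalized probabilities $w_j'$, and let $L=\lfloor\sqrt M\rfloor$. Then

$$\sum_jw_j'\,\mathbb E_M[\Psi_{-e}(\boldsymbol m+\boldsymbol 1_j);\,m_j\ge L]=\mathbb E_{M+1}\Big[\Psi_{-e}\sum_j\frac{m_j\mathbf 1\{m_j>L\}}{M+1}\Big].$$

The right side is $(1+o(1))W(M+1)$. By Lemma 2(b), the left side is $(1+o(1))\sum_jw_j'\mathbb E_M[\Psi_{-e};m_j\ge L]$. It remains to show that $w_j'\mathbb E_M[\Psi_{-e};m_j<L]=o(W(M))$.

This is clear if $w_j'\le M^{-1/4}$. Otherwise, in each configuration with $m_j<L$, move $m_1+1$ observations from a pair with the largest count to pair $j$. This map is at most $d$-to-one, and it multiplies the probability by at least $\kappa M^{1/4}$. By Lemma 2(a) and (b), it reduces $\Psi_{-e}$ by at most a constant factor. The limit follows.

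Hence (17) is at least

$$Q=\sum_e\mathbb E_N[g_{m_e}\Psi_{-e};\,m_e>m_1].$$

If $N_0>dm_1$, every configuration has a pair with $m_e>m_1$. Applying Lemma 2(b) to that pair and Lemma 2(a) to the others gives $\mathbb E_N[\hat\Psi^2]\le CN^{d/4}Q$. For small $c_0$, the conditional gain of (16) is therefore at least

$$(2c_0-Cc_0^2)N^{-2-d/4}Q\ge c_0n^{-2-d/4}Q.$$

Finally, Lemma 2(b) gives $Q\ge\kappa\Pr(\min_em_e>m_1\mid N)\prod_ev_e$. Averaging over $N$ proves the theorem with $m^*=N_0$. ∎

**Theorem 3.** *Let $K$ be a compact set, with nonempty interior, of positive $r\times r$ tables satisfying $p_{ij}\ne p_{ji}$ for all $i<j$. For large $n$, uniformly in $0\le\varepsilon\le1/n$,*

$$\sup_T\min_KG_T\;\asymp\;\sup_T\int_KG_T\,d\boldsymbol p\;\asymp\;n^{-2-d/4}+\varepsilon/n,$$

*where the suprema are over all $\varepsilon$-safe estimators of $\Phi$.*

*Proof of Theorem 3.* Theorem 1 and Section 3.2 give the upper bound, and Theorem 2 attains $n^{-2-d/4}$. It remains to attain $\varepsilon/n$.

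Choose $L\ge1$ so that $F(x)=\min\{x,L(1-x)\}$ equals $x$ on a neighborhood of $\Phi(K)$. Put $\beta=\varepsilon/(4L^2)$ and $T=\hat\Phi-\beta F(\hat\Phi)\mathbf 1\{N\ge1\}$. Write $X=\hat\Phi-\Phi$ and $X'=F(\hat\Phi)-F(\Phi)$, so that $|X'|\le L|X|$. Given $N\ge1$, the gain is at least

$$2\beta F(\Phi)\{\mathbb E_N[X]-\beta F(\Phi)\}+\mathbb E_N[2\beta XX'-2\beta^2X'^2].$$

The first term is nonnegative, because

$$\mathbb E_N[X]=N^{-1}\sum_ev_e\Pr(m_e\ge1\mid N)\ge(1-\Phi)/n\ge\beta F(\Phi).$$

The second is at least $-\varepsilon\mathbb E_N[X^2]$, so $T$ is $\varepsilon$-safe.

On $K$, we have $N\ge1$ and $X'=X$ outside an event of probability $Ce^{-\kappa n}$. Also $R\ge\kappa/n$ there, since the gradient of $\Phi$ does not vanish. Thus $G_T\ge\beta(R-Ce^{-\kappa n})\ge\kappa\varepsilon/n$ on $K$. ∎

*Remark.* The proofs also apply to two cells with no diagonal, where $N=n$, $d=1$ and $\theta(1-\theta)=(1-\Phi)/4$. Among estimators dominating the maximum likelihood estimator of $\theta(1-\theta)$, the largest average gain over a nondegenerate closed subinterval of $(0,1/2)$ therefore has exact order $n^{-9/4}$.

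*Remark.* The correction in (16) has nonnegative mean, so it adds to the positive conditional bias of $\hat\Phi$. An upward correction on some samples is unavoidable. Suppose that $T\le\hat\Phi$ and $T$ is $0$-safe. By continuity, the MSE inequality also holds at tables with $\Phi=1$, which forces $T=\hat\Phi$ whenever $\hat\Phi=1$. At a positive table where $\Phi$ exceeds every other value of $\hat\Phi$, any remaining decrease raises the MSE. Hence $T=\hat\Phi$. Dirichlet smoothing with $\alpha\ge0$ never increases $\hat\Phi$, so no data-dependent choice of such an $\alpha$ dominates the sample proportions.

## 5 Concluding Remarks

For the Pearson-type symmetry index, we determined the order of the largest gain over the sample proportions for every relative loss $\varepsilon$ between $0$ and $1/n$. The order $n^{-2}$ of the optimal Dirichlet parameter requires a relative loss of order $1/n$ at some table. With no loss, the best order is $n^{-2-d/4}$. A relative loss of order $1/n$ may well be acceptable in practice, so this does not argue against smoothing. The estimator (16) serves to show that the bound is sharp, and its constants have not been optimized.

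The bound concerns averages over fixed sets of tables, not the gain at a single prescribed table. For Cramér's coefficient we verified regularity only on an open set, and we have not constructed a matching estimator. Other values of the power parameter $\lambda$, for which the index need not be smooth at zero cells, are also left open.
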